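\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}^*}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}

\title{Superlinear and quadratic rates for an extrapolated inexact ADMM\\
in separable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hager and Zhang proved that an inexact multi-block alternating direction method
of multipliers (ADMM) converges linearly under an error bound, and at sublinear
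rates in the convex and strongly convex settings. We obtain faster than linear
convergence by extrapolating from inexact ADMM sweeps. The methods are
deterministic and access the problem only through gradients, proximal maps, and
products with the constraint matrix. If the error bound holds and the gradients
and proximal maps are directionally differentiable, then $o(\log(1/\epsilon))$
sweeps give accuracy $\epsilon$. For polyhedral problems a solution is found in
finitely many sweeps. If the data are semialgebraic or, more generally,
subanalytic, then no error bound is needed: the convergence is R-quadratic, and
$\mathcal{O}(\log\log(1/\epsilon))$ sweeps suffice. None of these results assumes
strict complementarity or uniqueness of the solution. Lower bounds show that both
superlinear orders are best possible, and that the error bound alone permits only
a linear rate.
\end{abstract}

\section{Introduction}

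The subject of this paper is the linearly constrained problem
\begin{equation}\label{Prob}
\min\ \Phi(x)=\sum_{i=1}^m f_i(x_i)+h_i(x_i)
\quad\mbox{subject to}\quad Ax=\sum_{i=1}^m A_ix_i=b,
\end{equation}
where $x\in\R^n$ and $b\in\R^N$. Each $f_i$ is convex and has a gradient with
Lipschitz constant $\zeta_i>0$, and each $h_i$ is proper, closed, and convex.
The matrices $A_i$ are arbitrary. We measure the violation of the first-order
optimality conditions by
\begin{equation}\label{K}
K(x,\lambda)=\|Ax-b\|+\sum_{i=1}^m
\|x_i-\prox_{h_i}(x_i-\nabla f_i(x_i)-A_i\tr\lambda)\|,
\end{equation}
and we assume throughout that the set $\W$ of solution/multiplier pairs, which is
the zero set of $K$, is not empty.

The alternating direction method of multipliers (ADMM) \cite{GM} minimizes the
augmented Lagrangian over one block at a time and then updates the multiplier.
It can diverge when $m\ge3$ \cite{CHYY}, and one remedy is to follow each pass
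through the blocks by a back substitution \cite{HTY,HY}. Hager and Zhang
\cite{HZ} analyzed a scheme of this kind with inexact subproblem solutions. They
proved rates $\mathcal{O}(1/k)$ for convex problems and $\mathcal{O}(1/k^2)$ for
strongly convex problems. Their fastest rate \cite[Theorems 5.2 and 5.3]{HZ} is
2-step linear convergence, and it requires an error bound, such as
$\dist(w,\W)\le\eta K(w)$ near $\W$.

Later work on first-order methods has sharpened rates of these types. Restarts and
Halpern iterations give linear rates under error bounds, with a better dependence
on $\eta$ \cite{AHLL,DLY,LCYW}. The error bound has been derived from strict
complementarity for many cones \cite{DLY}, and inexact augmented Lagrangian
methods reach a KKT error $\epsilon$ in $\mathcal{O}(1/\epsilon)$ steps
\cite{SGW}. The lower bounds in \cite{AHLL,OX} limit what can be achieved uniformly
in the dimension, but they do not limit the asymptotic rate on a given problem.

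The superlinear results known to us need more regularity, and most need a stronger
oracle. Proximal point methods are superlinear in the number of outer iterations
when the proximal parameter tends to infinity \cite{Rock}, but this count omits the
work in the subproblems. The SuperMann scheme with Broyden directions \cite{TP}
uses only evaluations of a splitting operator, and it assumes that this operator is
differentiable at the limit, which typically fails without strict complementarity.
Secant methods for semismooth equations \cite{PQS} treat one variable or a known
composite structure. Semismooth Newton methods for splitting operators
\cite{AWK,HTPW,XLWZ} use generalized Jacobians, together with either
nonsingularity or an error bound and a condition such as strict complementarity.
The closest result under an error bound is that of Charisopoulos and Davis
\cite{CD}. Their method accelerates a fixed point iteration to a superlinear rate,
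given generalized gradients of the residual and semismoothness along the solution
set.

We show that inexact ADMM sweeps alone contain enough information for superlinear
convergence, even on degenerate problems. A sweep costs one gradient and one
proximal evaluation per block, and all sweeps are counted. The number of sweeps
needed to come within $\epsilon$ of a point of $\W$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Hypothesis & Rate in \cite{HZ} & Sweeps in this paper\\
\hline
error bound & linear & $\mathcal{O}(\log(1/\epsilon))$, Theorem~\ref{superlinear}\\
error bound, directional derivatives & linear & $o(\log(1/\epsilon))$, Theorem~\ref{superlinear}\\
polyhedral data & linear & finite, Corollary~\ref{finite}\\
subanalytic data, no error bound & sublinear & $\mathcal{O}(\log\log(1/\epsilon))$, Theorem~\ref{quadratic}\\
\hline
\end{tabular}
\end{center}
The last line covers every semidefinite or second-order cone program that has a KKT
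point, as well as the total variation problems tested in \cite{HZ}.
Theorem~\ref{lower} shows that no deterministic first-order method improves the
order in the first, second, or fourth line. In particular, some hypothesis must be
added to the error bound in order to pass the linear rate. Our results are
asymptotic, with constants that depend on the problem and its dimension, and they
concern new methods built from the sweep, not the unmodified method of \cite{HZ}.

Both of our methods sample the sweep away from the solution, at places where it is
nearly affine. The first moves in a direction along which the derivative has the
largest possible rank, and removes the effect of this move by Richardson
extrapolation. It falls back on ordinary sweeps when a trial step fails, a type of
safeguard also used in \cite{CD,TP}. The second follows a Tikhonov path and
extrapolates in a fractional power of the path parameter. Such extrapolation is the
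power series endgame of Morgan, Sommese, and Wampler \cite{MSW} for analytic
equations, and related reparametrizations of central paths appear in
\cite{BM,SWM}. The use of a generic anchor for a homotopy goes back to \cite{CMY}.
What we add is that a generic path of the nonsmooth ADMM map stays at a polynomial
distance from the nonsmooth set, so that the path parameter can be squared with a
bounded number of sweeps and no knowledge of the singularity.

Section~\ref{structure} defines the sweep and the two methods, and
Section~\ref{global} treats their convergence for general convex data. The rates
with and without an error bound are proved in Sections~\ref{sec-super}
and~\ref{sec-quad}. Section~\ref{sec-lower} contains the lower bounds.

\subsection{Notation}
The letter $c$ stands for a positive constant that may depend on the problem and
may change from line to line, but does not depend on the iteration number. We write
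$\prox_h(v)$ for the minimizer of $h+\frac12\|\cdot-v\|^2$, $\Phi^*$ for the optimal
value, and $\|v\|_G^2=v\tr Gv$. Primal vectors and multipliers carry the Euclidean
norm. Pairs $w=(y,\lambda)\in\R^d$, where $d=n+N$, always carry the inner product
(\ref{metric}) below and its norm, and $e_1,\ldots,e_d$ is an orthonormal basis for
this inner product.

\section{Algorithm Structure}\label{structure}

Fix $\rho>0$ and numbers $\gamma_i\ge\|A_i\|^2+\zeta_i/(2\rho)$. Let $Q$ be block
diagonal with blocks $\gamma_iI$. Let $M$ be block lower triangular with
$M_{ii}=\gamma_iI$ and $M_{ij}=A_i\tr A_j$ for $j<i$. Given $w=(y,\lambda)$, compute
for $i=1,\ldots,m$
\begin{equation}\label{forward}
z_i=\prox_{h_i/(\rho\gamma_i)}\Big(y_i-\frac{1}{\rho\gamma_i}\Big[\nabla f_i(y_i)
+A_i\tr\lambda+\rho A_i\tr\Big(\sum_{j<i}A_jz_j+\sum_{j\ge i}A_jy_j-b\Big)\Big]\Big),
\end{equation}
and then define $S(w)=(y^+,\lambda^+)$ by
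\begin{equation}\label{back}
M\tr(y^+-y)=\tfrac12Q(z-y),\qquad \lambda^+=\lambda+\tfrac12\rho(Az-b).
\end{equation}
This is the forward and back substitution of \cite{HZ} with step $1/2$, where the
inner loop is replaced by one linearization at $y_i$; see also \cite{HY}. We put
\[
F(w)=w-S(w),
\]
and call an evaluation of $F$ a \emph{sweep}. The methods below have no other access
to the problem. As in \cite{HZ}, the inner product on pairs is
\begin{equation}\label{metric}
\langle w,w'\rangle=\rho\,y\tr Py'+\rho^{-1}\lambda\tr\lambda',\qquad P=MQ^{-1}M\tr.
\end{equation}
For $\delta>0$, the difference matrix $D(w,\delta)$ is defined by
\[
D(w,\delta)e_j=[F(w+\delta e_j)-F(w)]/\delta,\qquad 1\le j\le d.
\]

The first method is intended for problems with an error bound. Given a point $w$, a
scale $r>0$, and an offset $\xi\in\R^d$, it spends $d+2$ sweeps to form
\begin{equation}\label{model}
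B=D(w+r\xi,r),\qquad g=2F(w+r\xi)-F(w+2r\xi).
\end{equation}
To see the purpose of $g$, suppose that $F$ agrees with $J(\cdot-w^*)$ at the sampled
points, for some matrix $J$. Then $B=J$ and $g=J(w-w^*)$, whether or not this formula
for $F$ is valid at $w$.

\begin{algorithm}[ADMM with offset extrapolation]\label{algA}
Choose $w^0$ and a sequence $\xi_1,\xi_2,\ldots$ that is dense in $\R^d$. Set $k=0$,
$\Gamma=1$, the level $l=1$, and the counters $j_1=j_2=\cdots=1$.
\begin{description}
\item[Step 1.] Set $r_k=\|F(w^k)\|$, and stop if $r_k=0$. Form (\ref{model}) with
$w=w^k$, $r=r_k$, and $\xi=\xi_{j_l}$. Let $s$ minimize $\|Bs-g\|$ subject to
$\|s\|\le\min\{\Gamma r_k,\sqrt{r_k}\}$.
\item[Step 2 (success).] If $\|F(w^k-s)\|\le4^{-l}r_k$, set $w^{k+1}=w^k-s$ and
$l:=l+1$, and go to Step~4.
\item[Step 3 (failure).] Set $w^{k+1}=S^{L_k}(w^k)$, where $L_k$ is the least number of
applications of $S$ for which $\|F(w^{k+1})\|\le r_k/4$. Set
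$\Gamma:=\max\{\Gamma,2L_k\}$, $j_l:=j_l+1$, and then $l:=\max\{1,l-1\}$.
\item[Step 4.] Increase $k$ by one and return to Step~1.
\end{description}
\end{algorithm}

The second method needs no error bound. For an anchor $a\in\R^d$ and
$\sigma\in(0,1]$, let
\[
F_{a,\sigma}(w)=F(w)+\sigma(w-a).
\]
The zeros of $F_{a,\sigma}$ are the fixed points of the anchored sweep
\begin{equation}\label{anchored}
w\mapsto(S(w)+\sigma a)/(1+\sigma).
\end{equation}
The method works with a triple $(a,q,p)$, where $p\ge q\ge1$ are integers. At
iteration $k$, the current triple determines
\[
\sigma_k=2^{-2^k},\qquad t_k=\sigma_k^{1/q},\qquad s_{kj}=jt_k/p,\qquad
\sigma_{kj}=s_{kj}^{\,q}\qquad(1\le j\le p),
\]
and the method looks for points $v_{k1},\ldots,v_{kp}$ that satisfy
\begin{equation}\label{test}
\|F_{a,\sigma_{kj}}(v_{kj})\|\le\sigma_{kj}\,t_k^p .
\end{equation}

\begin{algorithm}[ADMM with path extrapolation]\label{algB}
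Choose $w^0$ and a countable dense subset $\mathcal{A}$ of the unit ball centered at
$w^0$. Choose a list in which every triple $(a,q,p)$ with $a\in\mathcal{A}$ occurs
infinitely often. Set $k=1$.
\begin{description}
\item[Step 1 (restart).] Take the next triple in the list. For each $j$, iterate
(\ref{anchored}) with $\sigma=\sigma_{kj}$, starting from $a$, until a point $v_{kj}$
satisfying (\ref{test}) is reached.
\item[Step 2 (prediction).] Set $w^k=v_{kp}$. Let $\pi$ be the $\R^d$-valued polynomial
of degree less than $p$ with $\pi(s_{kj})=v_{kj}$ for all $j$. Increase $k$ by one.
\item[Step 3 (correction).] For each $j$, set $\sigma=\sigma_{kj}$, $v=\pi(s_{kj})$, and
$B=D(v,t_{k-1}^p)$. Perform the update
\[
v:=v-(B+\sigma I)^{-1}F_{a,\sigma}(v)
\]
twice with this $B$, and call the result $v_{kj}$.
\item[Step 4.] If all the inverses exist and (\ref{test}) holds for all $j$, go to
Step~2. Otherwise go to Step~1.
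\end{description}
\end{algorithm}

An iteration of Algorithm~\ref{algB} without a restart uses $p(d+3)$ sweeps.

\section{Global Convergence}\label{global}

The first lemma collects the properties of the sweep. Part (a) is a two-point form of
the usual contraction estimate for back substitution \cite{HZ,HTY}. The proof is in
the Appendix.

\begin{lemma}\label{sweep}
{\rm(a)} For all $w$ and $w'$,
\begin{equation}\label{firm}
\langle F(w)-F(w'),w-w'\rangle\ge\|F(w)-F(w')\|^2.
\end{equation}
{\rm(b)} The zero set of $F$ is $\W$, and $K(w)\le c\|F(w)\|$. For $w$ in a bounded
set, the point $z$ in $(\ref{forward})$ satisfies
$|\Phi(z)-\Phi^*|+\|Az-b\|\le c\|F(w)\|$.
\end{lemma}

Hence any rate for $\|F(w^k)\|$ along a bounded sequence is also a nonergodic rate for
the KKT error, the objective error, and the constraint violation. By (\ref{firm}), $F$
is monotone, both $F$ and $S$ are nonexpansive, and for $w^*\in\W$,
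\begin{equation}\label{fejer}
\|S(w)-w^*\|^2\le\|w-w^*\|^2-\|F(w)\|^2,\qquad \|F(S(w))\|\le\|F(w)\|.
\end{equation}

\begin{theorem}\label{globalA}
At each failure of Algorithm~$\ref{algA}$,
\begin{equation}\label{Lk}
L_k\le16\dist(w^k,\W)^2/r_k^2\quad\mbox{and}\quad\|w^{k+1}-w^k\|\le L_kr_k.
\end{equation}
The algorithm either stops at a point of $\W$, or generates a sequence with
$r_{k+1}\le r_k/4$ that converges to a point of $\W$.
\end{theorem}

\begin{proof}
In Step~3, $S$ is applied only at points whose residual exceeds $r_k/4$. Summing the
first inequality in (\ref{fejer}) bounds $L_k$, and the second inequality bounds the
length of each move by $r_k$. Steps~2 and~3 both give $r_{k+1}\le r_k/4$ and
\[
\|w^{k+1}-w^*\|\le\|w^k-w^*\|+\sqrt{r_k}\quad\mbox{for all }w^*\in\W.
\]
Since $\sum\sqrt{r_k}<\infty$, the iterates are bounded, and their cluster points are
zeros of $F$. Taking $w^*$ to be a cluster point in the last inequality shows that the
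whole sequence converges to it.
\end{proof}

The map (\ref{anchored}) is a contraction, so $F_{a,\sigma}$ has a unique zero
$w_a(\sigma)$, and Step~1 of Algorithm~\ref{algB} is finite. We will use the bounds
\begin{equation}\label{path}
\|w-w_a(\sigma)\|\le\|F_{a,\sigma}(w)\|/\sigma
\quad\mbox{and}\quad \|w_a(\sigma)-a\|\le\dist(a,\W).
\end{equation}
The first holds because $F_{a,\sigma}$ is strongly monotone with modulus $\sigma$. For
the second, the monotonicity of $F$ gives
$\langle a-w_a(\sigma),w_a(\sigma)-w^*\rangle\ge0$ for $w^*\in\W$, so that
$\|a-w_a(\sigma)\|^2\le\langle a-w_a(\sigma),a-w^*\rangle$. As $\sigma\to0$, we have
$F(w_a(\sigma))=\sigma(a-w_a(\sigma))\to0$. By (\ref{path}), $w_a(\sigma)$ therefore
tends to the projection of $a$ onto the closed convex set $\W$.

\begin{theorem}\label{globalB}
The iterates of Algorithm~$\ref{algB}$ are bounded, and
$\|F(w^k)\|\le(\dist(w^0,\W)+2)\,2^{-2^k}$ for $k\ge1$.
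\end{theorem}

\begin{proof}
Since $\sigma_{kp}=\sigma_k$ and $p\ge q$, (\ref{test}) and (\ref{path}) give
\begin{equation}\label{nearpath}
\|w^k-w_a(\sigma_k)\|\le t_k^p\le\sigma_k
\end{equation}
for the current anchor $a$. Moreover, $\|F(w_a(\sigma_k))\|\le\sigma_k\dist(a,\W)$ and
$\|a-w^0\|\le1$. Both claims now follow from (\ref{path}) and the nonexpansiveness
of $F$.
\end{proof}

Theorem~\ref{globalB} is not yet a useful rate, because a restart can take very many
sweeps. Section~\ref{sec-quad} shows that the restarts eventually cease.

\section{Superlinear Convergence}\label{sec-super}

This section concerns Algorithm~\ref{algA}, under the following two hypotheses.

\begin{assumption}\label{EB}
Each point of $\W$ has a neighborhood on which $\dist(w,\W)\le\eta\|F(w)\|$ for some
$\eta$.
\end{assumption}

\begin{assumption}\label{DD}
The maps $\nabla f_i$ and $\prox_{h_i/(\rho\gamma_i)}$ have one-sided directional
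derivatives at every point and in every direction.
\end{assumption}

By Lemma~\ref{sweep}(b), Assumption~\ref{EB} follows from the error bound used in
\cite[Theorem 5.2]{HZ}. The Appendix shows that it also follows from the hypothesis of
\cite[Theorem 5.3]{HZ}. Assumption~\ref{DD} is weaker than semismoothness.

Directional differentiability is preserved when Lipschitz maps are composed, and the
difference quotients of a Lipschitz map converge uniformly on bounded sets of
directions. Thus Assumption~\ref{DD} gives, at any $w^*\in\W$,
\begin{equation}\label{expansion}
F(w^*+u)=H(u)+o(\|u\|),\qquad H(u):=\lim_{t\downarrow0}F(w^*+tu)/t.
\end{equation}
The map $H$ is positively homogeneous and inherits (\ref{firm}). It need not be linear,
and it may vanish on a nontrivial cone. Nevertheless, a single one of its Jacobians
controls it everywhere.

\begin{lemma}\label{rank}
There is a set of points $\bar u\in\R^d$ of positive measure at which $H$ is
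differentiable and $J=H'(\bar u)$ satisfies, for some constant $C$,
\begin{equation}\label{control}
\|H(u)\|\le C\|Ju\|\quad\mbox{for all }u\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the span of the range of $H$. If $V=\{0\}$, there is nothing to prove. For
$v\in V^\perp$, (\ref{firm}) gives
\[
\|H(u+v)-H(u)\|^2\le\langle H(u+v)-H(u),v\rangle=0.
\]
Hence $H(u)=H(\Pi u)$, where $\Pi$ is the orthogonal projection onto $V$. Since $H$ is
monotone and continuous, it is maximal monotone. By Minty's theorem
\cite[Theorem 12.41]{RW}, its range lies between a convex set and the closure of that
set. The range contains $0$, so its affine hull is $V$, and it therefore has interior
points in $V$.

The restriction $H|_V:V\to V$ is thus a Lipschitz map whose image has positive measure.
By Rademacher's theorem and the area formula \cite{EG}, this measure is at most
$\int_V|\det(H|_V)'|$. So $H|_V$ has an invertible derivative on a subset of $V$ of
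positive measure. Whenever $\Pi\bar u$ is in this subset, $H$ is differentiable at
$\bar u$ and $\ker J=V^\perp$. Then $\|H(u)\|=\|H(\Pi u)\|\le\|\Pi u\|\le C\|Ju\|$.
\end{proof}

The next lemma shows that a whole ball of offsets achieves any prescribed contraction.

\begin{lemma}\label{offset}
Suppose that $(\ref{expansion})$ holds, and let $\Gamma,\epsilon>0$. There are an open
ball $E$ and $\bar r>0$ with the following property. If $\xi\in E$, $0<r\le\bar r$,
$\|w-w^*\|\le\Gamma r$, and $s$ minimizes $\|Bs-g\|$ over $\|s\|\le\Gamma r$, where $B$
and $g$ are given by $(\ref{model})$, then $\|F(w-s)\|\le\epsilon r$.
\end{lemma}

\begin{proof}
Take $\bar u$, $J$, and $C$ from Lemma~\ref{rank}, and let $\theta>0$. Since
$H(\tau\bar u+v)=\tau H(\bar u+v/\tau)$, we can fix $\tau$ so large that
\[
\|H(\alpha\tau\bar u+v)-\alpha\tau H(\bar u)-Jv\|\le\theta
\quad\mbox{for }\alpha\in\{1,2\},\ \|v\|\le\Gamma+2.
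\]
Next choose $\bar r$ so that $\|F(w^*+rv)/r-H(v)\|\le\theta$ whenever $r\le\bar r$ and
$\|v\|\le2\tau\|\bar u\|+2\Gamma+2$. Let $E$ be the open unit ball centered at
$\tau\bar u$.

Write $\xi=\tau\bar u+\xi'$ and $w=w^*+ru$, so that $\|\xi'\|<1$ and $\|u\|\le\Gamma$.
The points sampled in (\ref{model}) have the form $w^*+r(\alpha\tau\bar u+v)$, with
$(\alpha,v)$ equal to $(1,u+\xi')$, $(1,u+\xi'+e_j)$, or $(2,u+2\xi')$. At each of them,
$F/r$ is within $2\theta$ of $\alpha\tau H(\bar u)+Jv$. The terms involving $H(\bar u)$
and $\xi'$ cancel in both $B$ and $g$, which leaves
\[
\|B-J\|\le4\sqrt d\,\theta\quad\mbox{and}\quad\|g/r-Ju\|\le6\theta.
\]
With $\theta'=(4\sqrt d\,\Gamma+6)\theta$, it follows that
\[
\|(Bv-g/r)-J(v-u)\|\le\theta'\quad\mbox{whenever }\|v\|\le\Gamma.
\]
The choice $v=u$ shows that the minimum value of $\|Bs-g\|$ is at most $\theta'r$. The
choice $v=s/r$ then gives $\|J(u-s/r)\|\le2\theta'$. By (\ref{control}),
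\[
\|F(w-s)\|/r\le\|H(u-s/r)\|+\theta\le2C\theta'+\theta,
\]
which is at most $\epsilon$ if $\theta$ was chosen small enough.
\end{proof}

\begin{theorem}\label{superlinear}
Suppose that Assumption~$\ref{EB}$ holds and that Algorithm~$\ref{algA}$ generates an
infinite sequence, with limit $w^*$. Then the number of sweeps per iteration is bounded
and $\|w^k-w^*\|\le c\,4^{-k}$. If Assumption~$\ref{DD}$ also holds, then
\[
\lim_{k\to\infty}\|w^k-w^*\|^{1/k}=0,
\]
and $\|w^k-w^*\|\le\epsilon$ is reached within $o(\log(1/\epsilon))$ sweeps.
\end{theorem}

\begin{proof}
By (\ref{Lk}) and the error bound near $w^*$, we have $L_k\le16\eta^2$ at every failure
with $k$ large. A success uses at most $d+4$ sweeps and a failure at most $d+4+L_k$, so
the work per iteration is bounded. Also, $\Gamma$ is a bounded, nondecreasing integer,
so it is eventually constant. From now on, $\Gamma$ denotes its final value, and $k$ is
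so large that this value has been reached and $\Gamma r_k\le\sqrt{r_k}$.

A success moves the iterate by at most $\Gamma r_k$, and a failure moves it by at most
$L_kr_k\le\Gamma r_k/2$. Since $r_{k+1}\le r_k/4$, we obtain
\begin{equation}\label{tail}
\|w^k-w^*\|\le\tfrac43\Gamma r_k,
\end{equation}
which proves the linear rate. At a failure there is the sharper bound
\begin{equation}\label{failtail}
\|w^k-w^*\|\le\tfrac12\Gamma r_k+\tfrac43\Gamma r_{k+1}\le\Gamma r_k.
\end{equation}

Now let Assumption~\ref{DD} hold. We claim that only finitely many failures occur at
any given level $l$. Take $E$ and $\bar r$ from Lemma~\ref{offset} with
$\epsilon=4^{-l}$. If there were infinitely many failures at level $l$, then every
offset $\xi_j$ would be used in one of them. Infinitely many $\xi_j$ lie in $E$, so
there would be failures at level $l$ with $\xi\in E$ and $k$ arbitrarily large. By
(\ref{failtail}), Lemma~\ref{offset} applies to such an iteration once $r_k\le\bar r$.
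It says that the test in Step~2 is passed, a contradiction.

Let $l_k$ be the level at the start of iteration $k$. After the last failure at the
levels $1,\ldots,l$, the level rises whenever it is at most $l$, and it never falls by
more than one. Hence $l_k\to\infty$. Each success raises the level by one, and all but
finitely many failures lower it by one. Since $l_k\ge1$, at least $k/2-c$ of the first
$k$ iterations are successes. Therefore
\[
\frac1k\log_4\frac{r_0}{r_k}\ \ge\ \frac1k\sum_{i<k,\ i\ {\rm a\ success}}l_i
\ \longrightarrow\ \infty.
\]
Together with (\ref{tail}) and the bound on the work per iteration, this proves the
theorem.
\end{proof}

The example given in \cite{HZ} for the error bound is the case where each $\nabla f_i$
is affine and the graph of each $\partial h_i$ is a finite union of polyhedra. We call
such data \emph{polyhedral}. Here one more test yields an exact solution.

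\begin{corollary}\label{finite}
Add the following test to Step~$1$ of Algorithm~$\ref{algA}$ for $k\ge1$: form
$(\ref{model})$ with $w=w^k$, $r=r_k$, and $\xi=\xi_k/\sqrt{r_k}$, and stop if
$F(w^k-B^\dagger g)=0$, where $B^\dagger$ is the pseudoinverse. For polyhedral data,
the algorithm finds a point of $\W$ after finitely many sweeps.
\end{corollary}

\begin{proof}
The proximal maps, and hence $F$, are piecewise affine. Assumption~\ref{EB} holds
because polyhedral multifunctions are locally upper Lipschitz \cite{Rob}. Suppose that
the algorithm never stops, so that $w^k\to w^*$ and (\ref{tail}) holds. We have
$F(w^*+u)=H(u)$ for small $u$, and $H$ is linear on each of finitely many polyhedral
cones that cover $\R^d$. The boundaries of these cones have measure zero. By
Lemma~\ref{rank}, there is an open cone on which $H(u)=Ju$, with $J$ satisfying
(\ref{control}).

Fix a closed ball in this cone. It contains $\xi_k$ for infinitely many $k$. The points
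sampled by the added test are
$w^*+\sqrt{r_k}\,(\alpha\xi_k+\mathcal{O}(\sqrt{r_k}))$ with $\alpha\in\{1,2\}$. For
large such $k$, we conclude that $B=J$ and $g=J(w^k-w^*)$. Then $w^k-B^\dagger g-w^*$ is
the projection of $w^k-w^*$ onto $\ker J$. This vector is small, and $H$ vanishes at it
by (\ref{control}). So the test is passed, a contradiction.
\end{proof}

\section{Quadratic Convergence Without an Error Bound}\label{sec-quad}

A set or map is called \emph{definable} if it is globally subanalytic, that is,
definable in the structure $\R_{\rm an}$. This class contains the semialgebraic sets and
the restrictions of real analytic maps to compact boxes. We use the following standard
facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(F1)] A set described by a first-order formula in definable sets is definable. A
definable subset of $\R$ is a finite union of points and intervals. A definable set of
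measure zero is nowhere dense.
\item[(F2)] For a definable map on an open set, the points near which the map is not
$C^2$ form a definable set of measure zero.
\item[(F3)] If $\varphi:(0,\bar\sigma)\to\R^j$ is bounded and definable, then for some
integer $q\ge1$, the map $t\mapsto\varphi(t^q)$ agrees for small $t>0$ with a map that
is analytic at $0$. In particular, if $\varphi$ is scalar and positive, then there is an
integer $\nu\ge1$ with $\varphi(\sigma)>\sigma^\nu$ for small $\sigma$.
\end{itemize}

\begin{assumption}\label{SA}
The restrictions of $\nabla f_i$ and $\prox_{h_i/(\rho\gamma_i)}$ to every ball are
definable.
\end{assumption}

This holds, for example, when each $f_i$ is semialgebraic or real analytic and each
$h_i$ is semialgebraic. It does not imply an error bound, as the function $h(u)=u^4$
shows. Since $F$ is composed of affine maps and the continuous maps in
Assumption~\ref{SA}, its restriction to every ball is definable.

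The limit of the path $w_a(\sigma)$ may be a point where $F$ is neither differentiable
nor regular in any sense. The next lemma shows that, for most anchors, the path
approaches this point through a region in which $F$ is smooth and whose width is
polynomial in $\sigma$.

\begin{lemma}\label{generic}
Under Assumption~$\ref{SA}$, there is a nowhere dense set $\mathcal{N}\subset\R^d$ of
measure zero with the following property. For each $a\notin\mathcal{N}$ there is an
integer $\nu\ge1$ such that, for all small $\sigma>0$, $F$ is $C^2$ with
$\|F''\|\le\sigma^{-\nu}$ on the open ball of radius $\sigma^\nu$ centered at
$w_a(\sigma)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closed set of points near which $F$ is not $C^2$. It has measure
zero by (F2). Define
\[
\mathcal{N}=\{a:\ w_a(\sigma)\in\Sigma\mbox{ for all sufficiently small }\sigma>0\}.
\]
Since $a=w_a(\sigma)+F(w_a(\sigma))/\sigma$, we have
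$\mathcal{N}\subset\bigcup_{j\ge1}(I+jF)(\Sigma)$. Lipschitz maps of $\R^d$ preserve
null sets, so $\mathcal{N}$ has measure zero. When $a$ ranges over a ball, all the points
$w_a(\sigma)$ lie in a fixed ball by (\ref{path}). Hence $(a,\sigma)\mapsto w_a(\sigma)$
is definable for such $a$, and the intersection of $\mathcal{N}$ with any ball is
definable. By (F1), $\mathcal{N}$ is nowhere dense.

Let $a\notin\mathcal{N}$. The set of $\sigma$ with $w_a(\sigma)\in\Sigma$ is a finite
union of points and intervals, and it contains no interval $(0,\bar\sigma)$. It is
therefore disjoint from some such interval. For $\sigma$ in that interval, let
$\varphi(\sigma)$ be the supremum of the numbers $\delta\in(0,1]$ such that the open
ball of radius $\delta$ centered at $w_a(\sigma)$ misses $\Sigma$ and
$\|F''\|\le1/\delta$ on it. The function $\varphi$ is positive, bounded, and definable.
By (F3), $\varphi(\sigma)>\sigma^\nu$ for some $\nu$ and all small $\sigma$, so
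$\delta=\sigma^\nu$ has the two stated properties.
\end{proof}

\begin{lemma}\label{corrector}
Suppose that Assumption~$\ref{SA}$ holds. For each $a\notin\mathcal{N}$, there are
integers $p\ge q\ge1$ and $\bar k$ such that, if the triple $(a,q,p)$ is in use and
$(\ref{test})$ holds for all $j$ at an iteration $k\ge\bar k$, then no restart occurs
at iteration $k+1$.
\end{lemma}

\begin{proof}
By (F3), we can choose $q$ so that $\phi(s)=w_a(s^q)$ extends analytically to $s=0$.
Take $\nu$ from Lemma~\ref{generic}, and choose
\begin{equation}\label{p}
p>q(4\nu+6).
\end{equation}
Write $t=t_k$, so that $t_{k+1}=t^2$. In what follows $k$ is large, which means that $t$
is small, and the constants may depend on $(a,q,p)$.

We first bound the error of the predictor. Let $T$ be the Taylor polynomial of $\phi$ at
$0$ of degree $p-1$. Then $\|\phi-T\|\le ct^p$ on $[0,t]$. By (\ref{test}) and
(\ref{path}), $\|v_{kj}-\phi(s_{kj})\|\le t^p$. The polynomial $\pi-T$ has degree less
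than $p$, and its norm at each node $jt/p$ is at most $ct^p$. The Lagrange basis for these
nodes is bounded on $[0,t]$ independently of $t$. Hence there is a constant $C$ with
\begin{equation}\label{predict}
\|\pi(s)-\phi(s)\|\le Ct^p\quad\mbox{for }0\le s\le t.
\end{equation}

Next, fix a new node $s=jt^2/p$ and put $\sigma=s^q$. Then
\begin{equation}\label{sigmarange}
p^{-q}t^{2q}\le\sigma\le t^{2q}.
\end{equation}
Let $\Omega$ be the closed ball of radius $(C+1)t^p$ centered at $\phi(s)$. By
(\ref{predict}), it contains all the points used to form $B=D(\pi(s),t^p)$. Since
$p>2q\nu$, it lies in the ball of Lemma~\ref{generic}. Each $Be_i$ is an average of
$F'(\cdot)e_i$ over a segment in $\Omega$, so
\begin{equation}\label{Berror}
\|B-F'(v)\|\le c\,\sigma^{-\nu}t^p\quad\mbox{for all }v\in\Omega.
\end{equation}
The right side is at most $\sigma/2$, because $p>2q(\nu+1)$. Since $F$ is monotone,
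$\langle F'(v)u,u\rangle\ge0$ for all $u$. It follows that $B+\sigma I$ is invertible,
with $\|(B+\sigma I)^{-1}\|\le2/\sigma$.

Let $v\in\Omega$, and let $v^+$ be the result of one update in Step~3. Since
$F_{a,\sigma}(\phi(s))=0$,
\[
v^+-\phi(s)=(B+\sigma I)^{-1}\int_0^1
\big[B-F'\big(\phi(s)+\theta(v-\phi(s))\big)\big](v-\phi(s))\,d\theta.
\]
By (\ref{sigmarange}) and (\ref{Berror}),
\[
\|v^+-\phi(s)\|\le c\,t^{p-2q(\nu+1)}\|v-\phi(s)\|.
\]
In particular, $v^+\in\Omega$. We apply this estimate twice, starting from
(\ref{predict}). Since $F_{a,\sigma}$ has Lipschitz constant at most $2$, we obtain
\[
\|F_{a,\sigma}(v_{k+1,j})\|\le c\,t^{3p-4q(\nu+1)}.
\]
The tolerance in (\ref{test}) at iteration $k+1$ is
$\sigma t^{2p}\ge p^{-q}t^{2p+2q}$. By (\ref{p}), $3p-4q(\nu+1)>2p+2q$. So the test is
passed for every $j$ when $t$ is small enough.
\end{proof}

\begin{theorem}\label{quadratic}
Suppose that Assumption~$\ref{SA}$ holds. For every starting guess,
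Algorithm~$\ref{algB}$ restarts only finitely many times, and the number of sweeps per
iteration is bounded. There are $w^*\in\W$ and $\theta\in(0,1)$ such that
\[
\|w^k-w^*\|\le c\,\theta^{2^k}\quad\mbox{and}\quad K(w^k)\le c\,2^{-2^k}.
\]
Consequently, both errors are at most $\epsilon$ after
$\mathcal{O}(\log\log(1/\epsilon))$ sweeps.
\end{theorem}

\begin{proof}
Since $\mathcal{N}$ is nowhere dense, $\mathcal{A}$ contains an anchor outside
$\mathcal{N}$. Lemma~\ref{corrector} provides a triple with this anchor, and an index
$\bar k$. Every restart takes the next triple in the list, and there is at most one
restart per iteration. If there were infinitely many restarts, this triple would be
taken at some iteration $k\ge\bar k$. By Lemma~\ref{corrector} and induction, there would
be no later restart, a contradiction.

Let $(a,q,p)$ be the final triple, which need not be the one just described. Every
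iteration after the last restart uses $p(d+3)$ sweeps, and each earlier iteration uses
finitely many. Let $w^*$ be the projection of $a$ onto $\W$. Fact (F3) applies to the
path of every anchor, so $\|w_a(\sigma)-w^*\|\le c\,\sigma^{1/q'}$ for some integer
$q'\ge1$. By (\ref{nearpath}), the first bound holds with $\theta=2^{-1/q'}$. The second
follows from Theorem~\ref{globalB} and Lemma~\ref{sweep}(b).
\end{proof}

\begin{remark}
If $w^0\notin\mathcal{N}$, and hence for almost every $w^0$, the same proof works with
$\mathcal{A}=\{w^0\}$. The limit is then the point of $\W$ nearest to the starting guess.
\end{remark}

\begin{remark}
One need not know which assumption holds. If the work is divided equally among
Algorithm~\ref{algA}, Algorithm~\ref{algB}, and a method with a nonasymptotic guarantee,
such as that of \cite{HZ}, then each of the three keeps its guarantee at three times the
cost.
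\end{remark}

\section{Lower Bounds}\label{sec-lower}

The orders obtained above cannot be improved even for the problem
\begin{equation}\label{scalar}
\min\ f(x_1)\quad\mbox{subject to}\quad x_1-x_2=0,\qquad x_1,x_2\in\R.
\end{equation}
Let $\mathcal{F}$ be the class of differentiable functions $f$ for which all difference
quotients of $f'$ lie in $[1/2,3/2]$, and let $u^*$ denote the minimizer of $f$. For
(\ref{scalar}) we have $K=|x_1-x_2|+|f'(x_1)+\lambda|+|\lambda|$, so the error bound
holds globally, with one constant for all $f\in\mathcal{F}$.

A \emph{deterministic first-order method} is a rule that selects query points
$u_1,u_2,\ldots$, where $u_k$ depends only on the values of $f$ and $f'$ at
$u_1,\ldots,u_{k-1}$. Estimates of $u^*$ are included among the queries. For a method
that reports an estimate after each query, this convention at most doubles the count.
Part (c) below is a variant of the classical limit on the order of root-finding methods
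due to Brent, Winograd, and Wolfe \cite{BWW}.

\begin{theorem}\label{lower}
There is an absolute constant $\kappa>0$ such that the following hold for every
deterministic first-order method.
\begin{itemize}
\item[\rm(a)] There is $f\in\mathcal{F}$ with $|u_k-u^*|\ge\kappa^k/2$ for all $k$.
\item[\rm(b)] If $\theta_k>0$ and $\theta_k^{1/k}\to0$, there is a $C^2$ function
$f\in\mathcal{F}$ with $|u_k-u^*|\ge\theta_k$ for all large $k$.
\item[\rm(c)] There is a real analytic $f\in\mathcal{F}$ with
$|u_k-u^*|\ge\frac12\exp(-5^{k+2})$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta_0=1$ and $0<\delta_k\le\delta_{k-1}/10$. We construct functions
$f^k\in\mathcal{F}$ with minimizers $\bar u_k$, starting from $f^0(u)=u^2/2$. When the
method selects $u_k$, put $\bar u_k=\bar u_{k-1}\pm\delta_k$, with the sign chosen so
that $|\bar u_k-u_k|\ge\delta_k$. Then
\begin{equation}\label{margin}
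|\bar u_k-\bar u_j|\le\delta_j/9\quad\mbox{and}\quad
|\bar u_k-u_j|\ge8\delta_j/9\qquad(1\le j\le k).
\end{equation}
Choose a smooth function $\chi_k$ with $\chi_k'(\bar u_k)=1$ and
$\chi_k(u_j)=\chi_k'(u_j)=0$ for $j<k$. Set
\[
f^k=f^{k-1}+\alpha_k\chi_k,\qquad\alpha_k=-(f^{k-1})'(\bar u_k),
\]
and answer the query using $f^k$. Note that $(f^k)'(\bar u_k)=0$ and
$|\alpha_k|\le3\delta_k/2$. In each case below, we check that $f^k\in\mathcal{F}$ and
that $\sum\alpha_k\chi_k$ converges uniformly together with its derivative. The limit $f$
then lies in $\mathcal{F}$, agrees with all the answers, and has the minimizer
$u^*=\lim\bar u_k$. By (\ref{margin}), $|u_k-u^*|\ge\delta_k/2$.

{\bf Cases (a) and (b).} Fix a smooth function $\beta$ supported in $[-1/2,1/2]$ with
$\beta(u)=u$ on $[-1/4,1/4]$. Put $\kappa=\min\{1/10,\,1/(3\max|\beta''|)\}$, and
suppose that $\delta_k\le\kappa\delta_{k-1}$. Take
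\[
\chi_k(u)=\delta_{k-1}\,\beta\big((u-\bar u_k)/\delta_{k-1}\big).
\]
By (\ref{margin}), $\chi_k$ vanishes near the earlier queries. For $j\le k$, the support
of $\chi_j''$ lies in $\{u:\delta_{j-1}/5\le|u-\bar u_k|\le\delta_{j-1}\}$, and these sets
are pairwise disjoint. Moreover,
\begin{equation}\label{curv}
|\alpha_j\chi_j''|\le\frac{\delta_j}{2\kappa\delta_{j-1}}\le\frac12.
\end{equation}
Hence $f^k\in\mathcal{F}$. The series converges as required, since
$|\alpha_k\chi_k|+|\alpha_k\chi_k'|\le c\delta_k$. The choice $\delta_k=\kappa^k$ proves
(a).

For (b), let $\omega_k=\sup_{j\ge k}\theta_j^{1/(2j)}$, which decreases to zero, and take
$\delta_k/\delta_{k-1}=\min\{\kappa,\omega_k\}$. For large $k$, we have
$\delta_k\ge\omega_k^k\ge\sqrt{\theta_k}\ge2\theta_k$. Away from $u^*$ the series is
locally finite, so $f$ is smooth there. By (\ref{curv}), $f''(u)\to1$ as $u\to u^*$.
Thus $f$ is $C^2$.

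{\bf Case (c).} Take $\delta_k=\exp(-5^{k+2})$ for $k\ge1$, $\psi(u)=u^2/(1+u^2)$, and
\[
\chi_k(u)=\sin(u-\bar u_k)\prod_{j=1}^{k-1}\frac{\psi(u-u_j)}{\psi(\bar u_k-u_j)}.
\]
On the complex strip $|{\rm Im}\,u|\le1/2$, we have $|\psi|\le3$ and $|\sin|\le2$. By
(\ref{margin}), $\psi(\bar u_k-u_j)\ge\delta_j^2/5$. Therefore, on the strip,
\[
|\alpha_k\chi_k|\le3\delta_k\prod_{j=1}^{k-1}15\,\delta_j^{-2}
\le3\delta_k\prod_{j=1}^{k-1}\delta_j^{-3}\le3\delta_k^{1/4}.
\]
Cauchy's estimate gives $|\alpha_k\chi_k'|\le6\delta_k^{1/4}$ and
$|\alpha_k\chi_k''|\le24\delta_k^{1/4}$ on $\R$. The latter bounds sum to less than
$1/2$, so $f^k\in\mathcal{F}$. The series converges uniformly on the strip, so $f$ is
analytic.
\end{proof}

The problem in part (b) satisfies Assumptions~\ref{EB} and~\ref{DD}. Hence the conclusion
of Theorem~\ref{superlinear} cannot be replaced by any specific superlinear rate. The
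problem in part (c) satisfies Assumption~\ref{SA}, so the order $\log\log(1/\epsilon)$ in
Theorem~\ref{quadratic} is optimal.

\section{Conclusion}

Under an error bound alone, the linear convergence established in \cite{HZ} has the best
order available to a deterministic first-order method. Directional differentiability of
the data is enough to pass it, and for subanalytic data the error bound can be dropped
while the rate becomes R-quadratic. In both cases an iteration needs only a bounded number
of inexact ADMM sweeps.

These are asymptotic results in exact arithmetic. The methods use bounds on the Lipschitz
constants, they solve dense linear algebra problems of order $d$, and we have not tested
them numerically. We have no estimate of the work done before the fast rate sets in.
Bounding this work and the order $p$ for specific classes, such as semidefinite programs,
is left open.

\section{Appendix: Properties of the Sweep}

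{\bf Proof of Lemma~\ref{sweep}.}
Let $f=\sum f_i$, $h=\sum h_i$, $u=y-z$, and $r=Az-b$. Since $Ay-b=r+Au$, the
optimality conditions for (\ref{forward}) are
\begin{equation}\label{opt}
\rho Mu-\nabla f(y)-A\tr\lambda-\rho A\tr(r+Au)\in\partial h(z).
\end{equation}
By (\ref{back}),
\begin{equation}\label{Fform}
2F(w)=(M^{-\sf T}Qu,\,-\rho r).
\end{equation}
Let $\Delta$ denote the difference between the quantities associated with $w$ and $w'$.
From (\ref{metric}) and (\ref{Fform}),
\[
2\langle\Delta F,\Delta w\rangle=\rho\langle M\Delta u,\Delta y\rangle
-\langle\Delta r,\Delta\lambda\rangle,\qquad
4\|\Delta F\|^2=\rho(\|\Delta u\|_Q^2+\|\Delta r\|^2).
\]
The monotonicity of $\partial h$, (\ref{opt}), and the identity $A\Delta z=\Delta r$ give
\[
\rho\langle M\Delta u,\Delta z\rangle-\langle\Delta r,\Delta\lambda\rangle\ge
\langle\Delta\nabla f,\Delta z\rangle+\rho\|\Delta r\|^2
+\rho\langle A\Delta u,\Delta r\rangle.
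\]
Since $f_i$ is convex with a Lipschitz gradient,
\[
\langle\Delta\nabla f_i,\Delta z_i\rangle\ge
\|\Delta\nabla f_i\|^2/\zeta_i-\langle\Delta\nabla f_i,\Delta u_i\rangle
\ge-\zeta_i\|\Delta u_i\|^2/4.
\]
Let $\bar Q$ be block diagonal with blocks $\gamma_iI-A_i\tr A_i$, so that
$M+M\tr=A\tr A+Q+\bar Q$. Substituting $\Delta y=\Delta z+\Delta u$, we obtain
\[
2\langle\Delta F,\Delta w\rangle\ge\frac\rho2\Big(\|\Delta u\|_Q^2+\|\Delta r\|^2
+\|\Delta r+A\Delta u\|^2\Big)
+\frac\rho2\|\Delta u\|_{\bar Q}^2-\sum_{i=1}^m\frac{\zeta_i}4\|\Delta u_i\|^2.
\]
By the choice of the $\gamma_i$, the last two terms have a nonnegative sum. The right side
is therefore at least $2\|\Delta F\|^2$, which proves (a).

By (\ref{Fform}), $\|u\|+\|r\|\le c\|F(w)\|$. According to (\ref{opt}),
\[
z_i=\prox_{h_i}\big(y_i-\nabla f_i(y_i)-A_i\tr\lambda+\varepsilon_i\big),
\quad\mbox{where }\varepsilon=\rho Mu-u-\rho A\tr(r+Au).
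\]
Since proximal maps are nonexpansive, $K(w)\le c\|F(w)\|$. In particular, every zero of
$F$ is in $\W$. Conversely, if $w\in\W$, then (\ref{forward}) yields $z_i=y_i$ for
$i=1,\ldots,m$ in turn, and $F(w)=0$. By (\ref{opt}) and the Lipschitz continuity of
$\nabla f$, there is also a vector
\begin{equation}\label{v}
v\in\partial\Phi(z)+A\tr\lambda\quad\mbox{with}\quad\|v\|\le c\|F(w)\|.
\end{equation}
For $(x^*,\lambda^*)\in\W$, convexity gives
\[
-\langle\lambda^*,r\rangle\le\Phi(z)-\Phi^*\le\langle v,z-x^*\rangle-\langle\lambda,r\rangle,
\]
which completes the proof of (b). \qed

\medskip
{\bf The strongly convex hypothesis of \cite{HZ}.}
In \cite[Theorem 5.3]{HZ}, $\Phi$ is strongly convex with modulus $\mu>0$, and
$\|\lambda-\tilde\lambda\|\le\eta K(x^*,\lambda)$ for $\lambda$ near the set of
multipliers, where $x^*$ is the solution and $\tilde\lambda$ is the nearest multiplier.
Let $w$ be near $\W$ and put $R=\|F(w)\|$. By (\ref{v}),
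\[
\mu\|z-x^*\|^2\le\langle v,z-x^*\rangle-\langle\lambda-\tilde\lambda,r\rangle
\le cR(\|z-x^*\|+\|\lambda-\tilde\lambda\|).
\]
Since $K$ is Lipschitz continuous and $K(w)\le cR$, we also have
$\|\lambda-\tilde\lambda\|\le c(R+\|z-x^*\|)$. These two inequalities give
$\|z-x^*\|\le cR$, and then $\dist(w,\W)\le cR$. Thus Assumption~\ref{EB} holds.

\end{document}
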